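# Generalized Fiducial Inference for Multi-Task Learning without Screening: Consistency and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wei and Lee (2022) derived a fiducial distribution over the submodels of a multivariate regression with $n$ observations, $m$ tasks and $p$ predictors, of which $k_0$ are active. Their consistency theorem requires $k_0+m=o(\log n)$, $\log p=o(n)$, a signal of order $n$, and a short screened list of candidate models. This article proves consistency of the same distribution over all models for which it is defined. Both $m$ and $k_0$ may be proportional to $n$, and the growth of $p$ is limited only through the signal condition when $m\to\infty$. For $\log p=o(m\log n)$ we obtain, for every design, the exact threshold at which the fiducial probability of the true model passes from zero to one. For larger $p$ we give designs that attain the boundary of our signal condition. In one of them the original penalty needs a signal that is cubic in $\log p$ up to a factor $(m\log n)^2$, while a small change of penalty makes it linear.

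**KEYWORDS:** GMTask; Large $p$ small $n$; Model selection consistency; Wilks' lambda; Zero-one law

## 1. Introduction

In multi-task learning, several related responses are fitted together so that each benefits from what they share. A standard formulation is the multivariate regression

$$
Y_{n\times m}=X_{n\times p}B_{p\times m}+E_{n\times m}, \tag{1}
$$

where the rows of $E$ are iid $N_m(0,\Sigma_0)$ and the positive definite matrix $\Sigma_0$ is unknown. The nonzero rows of $B$ form the true model $M_0$, of size $k_0$.

To quantify uncertainty about $M_0$, Wei and Lee (2022) used generalized fiducial inference (GFI) to give each candidate model $M$ a probability $r(M)$. They called the method GMTask. Their Theorem 1 gives $r(M_0)\to1$ when $k_0+m=o(\log n)$, $\log p=o(n)$, and each underfitted candidate has noncentrality of order $n$. The candidates must have size $O(k_0)$, and screening must leave only $n^{o(j)}$ of them of size $j$ while retaining $M_0$. Nearly all false models are therefore removed by assumption.

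This article asks when the fiducial distribution removes them itself. There are three findings.

1. Neither screening nor a size bound is needed. Under an explicit signal condition, consistency holds when $k_0+2m\le(1-\delta)n$ and $\min(n,\log p)=o(nm)$. The first range is nearly maximal, since $r(M_0)$ is undefined when $k_0+2m>n$. The second cannot be weakened.
2. When $\log p=o(m\log n)$, the probability $r(M_0)$ obeys a zero-one law with an exact constant, for every design. Here $\log p$ may be much larger than $n$.
3. For larger $p$, many spurious predictors can jointly replace a true one. Our signal condition accounts for this, and we give designs on which its constant is exact.

The work closest to the second finding is Bai, Fujikoshi, and Hu (2018). Following Yanagihara, Wakaki, and Fujikoshi (2015), they give necessary and sufficient log-determinant conditions for consistency of AIC and BIC, and our threshold has the form of their BIC condition. They allow non-Gaussian errors and prove almost sure convergence, but need $m+p<n$ and fixed $k_0$. They also study the best model only, whereas we must bound the total weight of all false models.

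For $p\gg n$, Koner and Williams (2021) prove consistency of a different fiducial distribution, supported on $\epsilon$-admissible subsets. Dai et al. (2021) do so for a spike-and-slab posterior. Both give sufficient conditions with $p$ subexponential in $n$. Cao and Lee (2025) treat many responses through separate univariate regressions, under sparse eigenvalue conditions and a size bound. For a single task, the fiducial theorem of Lai, Hannig, and Lee (2015) assumes screening and a noncentrality of larger order than $k_0\log p$. We know of no earlier exact threshold for a distribution over multivariate regression models that covers arbitrary designs with $p\gg n$ and with $m$ and $k_0$ of order $n$.

Section 2 recalls the fiducial distribution. Section 3 states the main results, Section 4 examines their sharpness, and Section 5 concludes. Proofs are in the appendices.

## 2. Background of Generalized Fiducial Inference

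GFI inverts a data-generating equation to transfer the known law of the noise to the parameters (Hannig et al. 2016). A penalty on dimension extends it to model selection (Hannig and Lee 2009). For $M\subseteq\{1,\dots,p\}$, let $H_M$ be the projection onto the columns of $X_M$, and put

$$
S_M=Y^T(I-H_M)Y,\qquad N_M=n-|M|-m,\qquad \lambda=\frac m2\log n+\gamma\log p .
$$

The weight of $M$ is

$$
R(M)=\Gamma_m(N_M/2)\,|\pi S_M|^{-N_M/2}\,\{(n-|M|)m\}^{1/2}\,e^{-\lambda|M|}, \tag{2}
$$

where $\Gamma_m$ is the multivariate gamma function. With $\gamma=1$ this is exactly Equation (10) of Wei and Lee (2022). We allow any fixed $\gamma\ge1$, a device borrowed from Chen and Chen (2008) and Lai, Hannig, and Lee (2015).

The weight is defined on

$$
\mathcal M_{\rm all}=\{M: |M|\le n-2m,\ X_M\text{ has full column rank}\}.
$$

For a deterministic class $\mathcal M\subseteq\mathcal M_{\rm all}$, set $r(M)=R(M)/\sum_{M'\in\mathcal M}R(M')$. The main case is $\mathcal M=\mathcal M_{\rm all}$.

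Given $M$, GMTask draws $\Sigma$ from the inverse Wishart law $W_m^{-1}(n-|M|,S_M)$. It then draws $B_M$ from the matrix normal law centered at the least squares estimate, with row covariance $(X_M^TX_M)^{-1}$ and column covariance $\Sigma$.

## 3. Theoretical Properties

All quantities other than stated constants may depend on $n$, and $p\ge2$. The design is deterministic in this section.

### 3.1. Preliminaries and Notations

A model $M$ omits $a=|M_0\setminus M|$ true predictors and includes $b=|M\setminus M_0|$ spurious ones. With $\mu=XB$, define its noncentrality matrix and its separation from the truth by

$$
\Delta(M)=\Sigma_0^{-1/2}\mu^T(I-H_M)\mu\,\Sigma_0^{-1/2},\qquad
D(M)=\frac{N_M}{2}\log\Big|I_m+\frac{\Delta(M)}{n-k_0}\Big| .
$$

Also let

$$
\rho=\max\Big\{m,\frac{nm}{m+\log p}\Big\},\qquad s=\frac m2\log\rho+(\gamma-1)\log p,
$$

$$
c_b=bs+\log b!,\qquad \kappa_a=\log\binom{k_0}{a},\qquad g_\varepsilon(a,b)=(1+\varepsilon)a\lambda+\kappa_a-c_b .
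$$

The term $c_b$ is the net cost of $b$ spurious predictors after summing over all ways of choosing them. Hence $g_0(a,b)$ is the advantage that models of type $(a,b)$ would have if the omitted predictors carried no signal.

### 3.2. Assumptions

**(A1)** $M_0\in\mathcal M$, and $k_0+2m\le(1-\delta)n$ for a constant $\delta>0$.

**(A2)** $\rho\to\infty$ and $\log|\Sigma_0|=o(m\log\rho)$.

**(A3)** There is a constant $\varepsilon\in(0,1)$ such that, for large $n$, every $M\in\mathcal M$ with $g_\varepsilon(a,b)>0$ satisfies

$$
\sqrt{D(M)}\ \ge\ \sqrt{g_\varepsilon(a,b)}+(1+\varepsilon)\sqrt{b\log p+\kappa_a}. \tag{3}
$$

The condition $\rho\to\infty$ is equivalent to $\min(n,\log p)=o(nm)$. It holds if $\log p=o(n)$, and it holds for every $p$ if $m\to\infty$. A condition on $|\Sigma_0|$ is needed because (2) is not scale invariant. Ours holds whenever $|\Sigma_0|^{1/m}$ is bounded away from zero and infinity.

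Assumption (A3) asks nothing of overfitted models, or of models with $b\ge4a\lambda/s$. If $\gamma>1$ or $\log p=O(m\log n)$, then $\lambda=O(s)$. In that case (A3) holds as soon as, for a large constant $C$,

$$
D(M)\ge Ca\,(m\log n+\log p)\quad\text{whenever } b\le Ca .
$$

Measuring separation per omitted predictor follows Shen, Pan, and Zhu (2012).

### 3.3. Main Results

**Theorem 1.** *Under (A1)–(A3),*

$$
\sum_{M\in\mathcal M,\ M\ne M_0}\frac{R(M)}{R(M_0)}\xrightarrow{P}0,\qquad\text{and so}\qquad r(M_0)\xrightarrow{P}1 .
$$

The conclusion passes at once to any data-dependent subclass of $\mathcal M$ that contains $M_0$ with probability tending to one, however large that subclass is.

To recover the theorem of Wei and Lee (2022), take $\gamma=1$, $\mathcal M=\{M:|M|\le ck_0\}$ and $|\Sigma_0|^{1/m}\asymp1$. We read their noncentrality assumption uniformly in $M$, and we include the condition $k_0\log p=o(n)$, which their Equation (22) uses. Then $D(M)$ is at least of order $n$ for underfitted $M$, while the square of the right side of (3) is $O(k_0\lambda)=o(n)$. Both of their conclusions follow, without their bound on the number of screened models.

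The next theorem locates the transition exactly. For $k_0\ge1$, define

$$
\tau_n=\min_{M\in\mathcal M:\ a\ge1}\frac{D(M)+b\lambda}{a\lambda}.
$$

**Theorem 2.** *Assume (A1), $\log p=o(m\log n)$ and $\log|\Sigma_0|=o(m\log n)$. For every sequence of designs:*

*(i) if $\liminf\tau_n>1$, then $r(M_0)\xrightarrow{P}1$;*

*(ii) if $\limsup\tau_n<1$, then $r(M_0)\xrightarrow{P}0$.*

For example, let $\mathcal M=\mathcal M_{\rm all}$, $m/n\to c\in(0,1/2)$ and $M_0=\{1\}$. Suppose that the first column of $X$ has squared length $n$, and that its angles with the other columns stay away from $0$ and $\pi$. Let its coefficient vector $\beta_1$ satisfy $\beta_1^T\Sigma_0^{-1}\beta_1=n^\alpha$ with $\alpha>0$. Then the transition occurs at $\alpha=c/(1-c)$, for every $p$ with $\log p=o(n\log n)$.

Theorem 1 also justifies fiducial confidence regions. Fix $x\in\mathbb R^p$ with $x_{M_0}\neq0$. Let $\hat M$ maximize $r$, let $\hat y$ be its least squares prediction at $x$, and put $q(y)=(y-\hat y)^TS_{\hat M}^{-1}(y-\hat y)$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $q(\tilde B^Tx)$, where $\tilde B$ is a fiducial draw.

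**Corollary 1.** *Under (A1)–(A3) and for fixed $\alpha\in(0,1)$, the ellipsoid $\{y:q(y)\le q_\alpha\}$ covers $B^Tx$ with probability tending to $1-\alpha$.*

## 4. Sharpness of the Assumptions

In this section $\mathcal M=\mathcal M_{\rm all}$, $\Sigma_0=I_m$, and the design is random and independent of $E$. We write $x_j$ for the $j$th column of $X$.

### 4.1. The Number of Predictors

If $\rho\not\to\infty$, then along a subsequence $m$ is bounded and $\log p\ge cn$ for some $c>0$. No signal is strong enough in that case.

**Theorem 3.** *Assume (A1), $\gamma=1$, $m=O(1)$ and $\log p\ge cn$. Let the columns $x_j$, $j\notin M_0$, be iid $N_n(0,I)$. There is a constant $c'>0$ such that $P\{r(M_0)\le1-c'\}\to1$, whatever the true coefficients are.*

### 4.2. The Signal Strength

The term $b\log p$ in (3) is negligible under Theorem 2. To show that it matters for larger $p$, consider the following *proxy design*. Let $M_0=\{1\}$, $\|x_1\|=1$ and

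$$
x_j=x_1+\eta u_j,\qquad j=2,\dots,p,
$$

where $\eta>0$ and the $u_j$ are iid uniform unit vectors orthogonal to $x_1$. Let $\beta$ be the Euclidean norm of the nonzero row of $B$.

**Theorem 4.** *Consider the proxy design with $m\log n=O(\log p)$. Let $b=b_n\ge1$ satisfy $b^3\log p=o(n)$ and $\eta^2=o(b)$, and put $d=\beta^2\eta^2/(2b)$. Suppose that for a constant $\varepsilon\in(0,1)$,*

$$
g_{-\varepsilon}(1,b)\ge0\qquad\text{and}\qquad \sqrt d\le\sqrt{g_{-\varepsilon}(1,b)}+(1-\varepsilon)\sqrt{b\log p}. \tag{4}
$$

*Then $D(M)=(1+o_P(1))d$ uniformly over models of type $(1,b)$, and $r(M_0)\xrightarrow{P}0$.*

Here $\kappa_1=0$, so (4) is the reverse of (3) with $-\varepsilon$ in place of $\varepsilon$. Theorems 1 and 4 thus meet at the same boundary. One consequence is an exact threshold beyond the range of Theorem 2.

**Corollary 2.** *Consider the proxy design with $\eta=1$, $m\log n=o(\log p)$ and $\log p\le n^{1/4}$. Put*

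$$
\beta_*^2=\frac{2(\log p)^3}{\{(m/2)\log\rho+\log\log p\}^2}.
$$

*For $\gamma=1$, we have $r(M_0)\xrightarrow{P}1$ if $\liminf\beta/\beta_*>1$, and $r(M_0)\xrightarrow{P}0$ if $\limsup\beta/\beta_*<1$. For $\gamma=2$, we have $r(M_0)\xrightarrow{P}1$ whenever $\beta^2\ge17\log p$.*

## 5. Conclusion

The fiducial distribution of GMTask identifies the true model without screening, for nearly all $m$ and $k_0$ at which it is defined. Its threshold is now known for every design when $\log p=o(m\log n)$. For larger $p$, the original penalty can demand far more signal than necessary, and any fixed $\gamma>1$ removes this effect.

Outside the range of Theorem 2, we have shown sharpness only for the designs of Section 4, and (A3) may be conservative for others. The proofs use Gaussian errors. They concern the distribution itself and do not address the cost of sampling from $\mathcal M_{\rm all}$.

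## Appendix A. Proof of Theorem 1

Write $L=\log p$, $\nu=n-k_0$, $S_0=S_{M_0}$ and $N_0=\nu-m$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over models.

### A.1. Three Lemmas

**Lemma 1.** *For real $t\ge m+1$,*

$$
\Big(\frac{t}{2e^3}\Big)^{m/2}\le\frac{\Gamma_m(t/2)}{\Gamma_m((t-1)/2)}=\frac{\Gamma(t/2)}{\Gamma((t-m)/2)}\le\Big(\frac t2\Big)^{m/2}. \tag{5}
$$

*Let $W_1\sim W_m(f,I)$ and $W_2\sim W_m(l,I)$ be independent with $m\le f\le n$, and put $V=\frac{f-m}2\log(|W_1+W_2|/|W_1|)$. For $\theta\in[0,1]$,*

$$
\mathbb E e^{\theta V}\le\Big(e^3\min\Big\{\frac1{1-\theta},\frac nm\Big\}\Big)^{ml/2}. \tag{6}
$$

*Proof.* The equality in (5) follows from the product formula for $\Gamma_m$. With $x=(t-m)/2\ge1/2$ and $y=m/2$, the logarithm of the ratio is $\int_0^y\psi(x+u)\,du$, where $\psi$ is the digamma function. The bounds follow from $\log z-2\le\psi(z)\le\log z$ for $z\ge1/2$, and from $(x+y)u/y\le x+u\le x+y$.

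Let $f'=f-\theta(f-m)$, so that $f'\ge\max\{m,(1-\theta)f\}$. The moment formula for Wilks' lambda (Anderson 2003, Section 8.4) and (5) give

$$
\mathbb E e^{\theta V}=\frac{\Gamma_m((f+l)/2)\,\Gamma_m(f'/2)}{\Gamma_m(f/2)\,\Gamma_m((f'+l)/2)}\le\prod_{i=1}^l\Big(e^3\frac{f+i}{f'+i}\Big)^{m/2}\le\Big(\frac{e^3f}{f'}\Big)^{ml/2}.\qquad\square
$$

**Lemma 2.** *The function $\phi(Z)=(\log|I+Z^TZ|)^{1/2}$ satisfies $\phi(Z_1+Z_2)\le\phi(Z_1)+\phi(Z_2)$.*

*Proof.* Uchiyama (2006) proved that $Z\mapsto\|f((Z^TZ)^{1/2})\|$ is subadditive on square matrices, for every unitarily invariant norm and every nonnegative concave $f$ on $[0,\infty)$ with $f(0)=0$. Pad the matrices with zeros, and take the Frobenius norm and $f(x)=\{\log(1+x^2)\}^{1/2}$. This $f$ is concave, because $f''\le0$ reduces to $(1-x^2)\log(1+x^2)\le x^2$. $\square$

**Lemma 3.** *Let $S$ be noncentral Wishart with $N+m\le n$ degrees of freedom, covariance $I_m$ and noncentrality $\Delta$, where $N\ge1$ is an integer. Then*

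$$
\mathbb E|S|^{-N/2}\le 2\,\Big|I+\frac{\Delta}{16n}\Big|^{-N/2}\,\frac{2^{-Nm/2}\,\Gamma_m(m/2)}{\Gamma_m((N+m)/2)} .
$$

*Proof.* Call the left side $F(\Delta)$. The last fraction is the central Wishart moment $F(0)$. Writing $|S|^{-N/2}$ as a Gaussian integral over $Z\in\mathbb R^{N\times m}$ and taking expectations gives

$$
F(\Delta)=(2\pi)^{-Nm/2}\int|I+Z^TZ|^{-(N+m)/2}\exp\big[-\tfrac12\operatorname{tr}\{\Delta Z^TZ(I+Z^TZ)^{-1}\}\big]\,dZ .
$$

Hence $F$ is nonincreasing in the positive semidefinite order.

Let $G$ be an $(N+m)\times m$ standard Gaussian matrix, and put $\Delta'=\Delta^{1/2}G^TG\Delta^{1/2}/(16n)$. Since $\mathbb E\|G\|\le2\sqrt n$, we have $\Delta'\preceq\Delta$ with probability at least $1/2$. Thus $F(\Delta)\le2\,\mathbb EF(\Delta')$. Adding the random mean $G\Delta^{1/2}/(4\sqrt n)$ to independent standard noise produces iid $N_m(0,I+\Delta/(16n))$ rows. Therefore $\mathbb EF(\Delta')=|I+\Delta/(16n)|^{-N/2}F(0)$. $\square$

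### A.2. Reductions

Put $h=a\lambda+c_b$ and $\zeta=m\sqrt{\log\rho}$. Since $\rho\to\infty$ and $\rho\le n$, we have $\zeta\to\infty$, $\zeta=o(s)$ and $s\le\lambda$. In particular $(a+b)\zeta=o(h)$.

Replacing $Y$ by $Y\Sigma_0^{-1/2}$ divides $R(M)/R(M_0)$ by $|\Sigma_0|^{(b-a)/2}$, which is $e^{o(h)}$ by (A2). Our bounds absorb this factor, so we take $\Sigma_0=I$.

The singular values of a $\nu\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001). So the event

$$
\Omega=\{\chi^{-1}\nu I\preceq S_0\preceq\chi\nu I\},\qquad \chi=(1-\sqrt{m/\nu}-n^{-1/4})^{-2},
$$

has probability tending to one. By (A1), $\chi$ is bounded and $N_0\ge m+\delta n$.

On $\Omega$ we have $|\pi S_0|^{1/2}=n^{m/2}e^{O(m)}$. The ratio in (5) has the same form when $\delta n/2\le t\le n$. Consequently, on $\Omega$ and for $|M|\le k_0+\delta n/2$,

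$$
\log\frac{R(M)}{R(M_0)}=(a-b)\lambda+\frac{N_M}2\log\frac{|S_0|}{|S_M|}+O((a+b)m). \tag{7}
$$

Next, uniformly over $t\in[\chi^{-1},\chi]$,

$$
\frac{N_M}2\log\Big|I+\frac{\Delta(M)}{t\nu}\Big|=(1+o(1))D(M)+o(a\lambda). \tag{8}
$$

Indeed, $\Delta(M)$ has rank at most $a$, so the left side differs from $D(M)$ by at most $\min\{(\chi-1)D(M),\,na\log\chi\}$. If $m\le n/\sqrt{\log n}$, then $\chi-1=o(1)$. Otherwise $n=o(\lambda)$. For $\Sigma_0=I$, both (7) and (8) use only (A1).

### A.3. Spurious Predictors

Let $\bar b=n/\sqrt{\log n}$. For $J\subseteq M_0^c$ with $|J|=b\le\bar b$, fix a subspace of dimension $k_0+b$ containing the columns of $X_{M_0\cup J}$. Let $H^J$ be its projection, and put $S^J=Y^T(I-H^J)Y=E^T(I-H^J)E$. For $A\subseteq M_0$ with $|A|=a$, define

$$
v_J=\log\frac{|S_0|}{|S^J|},\qquad z_A=\log\frac{|E^T(I-H_{M_0\setminus A})E|}{|S_0|},\qquad V_J=\frac{N_0-b}{2}v_J,\qquad Z_A=\frac{N_0}2z_A .
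$$

**Lemma 4.** *With probability tending to one, simultaneously for all such $J$, $A$ and $b$,*

$$
V_J\le(1+o(1))bL+4b\zeta,\qquad Z_A\le(1+o(1))\kappa_a+4a\zeta, \tag{9}
$$

$$
\sum_{|J|=b}e^{V_J}\le\exp\{b\lambda-c_b+O(b\zeta)\}. \tag{10}
$$

*Proof.* The claims are trivial for empty sets. Bound (6) applies to $V_J$ with $(f,l)=(\nu-b,b)$ and to $Z_A$ with $(f,l)=(\nu,a)$. Take $\theta=1-1/\log\rho$. For large $n$ we have $\theta\ge1/2$, $\mathbb Ee^{\theta V_J}\le e^{b\zeta}$ and $\mathbb Ee^{\theta Z_A}\le e^{a\zeta}$. By Markov's inequality and a union bound, the inequalities

$$
\theta V_J\le bL+2b\zeta,\qquad \theta Z_A\le\kappa_a+2a\zeta
$$

all hold outside an event of probability at most $2\sum_{j\ge1}e^{-j\zeta}\to0$. This proves (9).

For (10), use (6) once with $\theta=1$ and once with $\theta=L/(m+L)$. With the second choice, $(1-\theta)V_J\le2bm+4b\zeta$ whenever $V_J\le2bL+4b\zeta$. Hence

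$$
\mathbb E\big[e^{V_J}1\{V_J\le2bL+4b\zeta\}\big]\le e^{O(b\zeta)}\min\Big\{\frac nm,\frac{m+L}m\Big\}^{mb/2}=e^{O(b\zeta)}\Big(\frac n\rho\Big)^{mb/2}.
$$

There are at most $p^b/b!$ sets $J$, and $(p^b/b!)(n/\rho)^{mb/2}=e^{b\lambda-c_b}$. Apply Markov's inequality with a further factor $e^{b\zeta}$, and sum the failure probabilities over $b\ge1$. On the event of the first paragraph the indicators all equal one, so (10) follows. $\square$

### A.4. Summation over Models

Let $T_{ab}$ be the sum of $R(M)/R(M_0)$ over models of type $(a,b)$ in $\mathcal M$. Write $g=g_\varepsilon(a,b)$, with positive and negative parts $g^+$ and $g^-$. Since $\kappa_a\le a\log n\le2a\lambda$, we have $g\le4a\lambda$ and $h\le5a\lambda+g^-$. Therefore

$$
\kappa_a+a\lambda-c_b-g^+=-\varepsilon a\lambda-g^-\le-\varepsilon h/5 . \tag{11}
$$

**Case 1:** $b\le\bar b$.

Work on $\Omega$ and on the event of Lemma 4. As is usual in consistency proofs for information criteria, we compare $M$ with $M\cup M_0$. Put $A=M_0\setminus M$, $J=M\setminus M_0$ and $u=\log(|S_M|/|S^J|)\ge0$. Then $\log(|S_0|/|S_M|)=v_J-u$.

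By (9), $v_J=O(b\lambda/n)=o(\lambda)$ and $z_A=O(\zeta)=o(\lambda)$. Since $N_M=N_0-b+a$, this gives

$$
\frac{N_M}2v_J=V_J+o(h),\qquad \frac{N_M}2(v_J+z_A)\le(1+o(1))(bL+\kappa_a)+o(h). \tag{12}
$$

Let $\Pi=H^J-H_M$, which is a projection, and let $W=(S^J)^{-1/2}$. We have

$$
S^J+Y^T\Pi Y=S_M,\qquad S^J+E^T\Pi E\preceq E^T(I-H_{M_0\setminus A})E,\qquad \mu^T\Pi\mu=\Delta(M).
$$

Together with $S^J\preceq\chi\nu I$, these imply

$$
\phi(\Pi YW)^2=u,\qquad \phi(\Pi EW)^2\le v_J+z_A,\qquad \phi(\Pi\mu W)^2\ge\log\Big|I+\frac{\Delta(M)}{\chi\nu}\Big| .
$$

Apply Lemma 2 to $\Pi\mu W=\Pi YW-\Pi EW$, and use (8) and (12). The result is

$$
\sqrt{N_Mu/2}\ge(1-o(1))\sqrt{D(M)}-(1+o(1))\sqrt{bL+\kappa_a}-o(\sqrt h).
$$

If $g>0$, then (A3) and $g\le4h$ show that the right side is at least $\sqrt g-o(\sqrt h)$. So $N_Mu/2\ge g^+-o(h)$, whatever the sign of $g$. Substituting in (7),

$$
\log\frac{R(M)}{R(M_0)}\le(a-b)\lambda+V_J-g^++o(h).
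$$

Sum over $J$ by (10), and over the $e^{\kappa_a}$ sets $A$. By (11), $T_{ab}\le e^{-\varepsilon h/6}$ for large $n$.

**Case 2:** $b>\bar b$.

The residual matrix of $M\cup M_0$ may now be singular, so we use Lemma 3 instead. Stirling's formula gives, uniformly for $m\le t\le n$,

$$
\log\Gamma_m(t/2)=\Big\{\frac{mt}2-\frac{m(m-1)}4\Big\}\log n+O(nm).
$$

It follows that, on $\Omega$,

$$
\log R(M_0)\ge-\frac{m(m-1)}4\log n-k_0\lambda-O(nm).
$$

Lemma 3 and the inequality $|I+\Delta/(16n)|\ge\{\nu/(16n)\}^m|I+\Delta/\nu|$ give

$$
\log\mathbb ER(M)\le-\frac{m(m-1)}4\log n-|M|\lambda-D(M)+O(nm).
$$

By (A3), $D(M)\ge g^+$. Put $c_b'=b\lambda-bL+\log b!$. Counting models, we get

$$
\mathbb E[T_{ab}1_\Omega]\le\exp\{\kappa_a+a\lambda-c_b'-g^++O(nm)\}.
$$

Now $c_b'\ge c_b$. Also $c_b'\ge(bm/2)\log n$, so $nm=o(c_b')$. Thus $c_b'-O(nm)\ge(1-o(1))c_b$, and (11) yields $\mathbb E[T_{ab}1_\Omega]\le e^{-\varepsilon h/6}$ for large $n$.

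Finally, $h\ge(a+b)s$ and $s\to\infty$, so $\sum_{(a,b)\neq(0,0)}e^{-\varepsilon h/6}\to0$. The two cases, with Markov's inequality in the second, prove Theorem 1. $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Since $L=o(m\log n)$, we have $\log\rho\sim\log n$, so (A2) holds. Also $L=o(\lambda)$, $\kappa_a\le aL$ and $\log b!\le bL$. Hence $c_b=(1+o(1))b\lambda$.

(i) Choose $\varepsilon\in(0,1)$ with $\tau_n\ge1+2\varepsilon$ for large $n$. If $g_\varepsilon(a,b)>0$, then $b=O(a)$, and the square of the right side of (3) equals

$$
(1+\varepsilon)a\lambda-b\lambda+o(a\lambda).
$$

Since $D(M)\ge(1+2\varepsilon)a\lambda-b\lambda$, (A3) holds and Theorem 1 applies.

(ii) There are $\varepsilon>0$ and models $M=M_n\in\mathcal M$ with $a\ge1$ and $D(M)+b\lambda\le(1-\varepsilon)a\lambda$. In particular $b<a$, so (7) applies. Reducing to $\Sigma_0=I$ changes the log ratio by $o(a\lambda)$.

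Let $\Pi$ project onto the orthogonal complement of the column space of $X_M$ within that of $X_{M\cup M_0}$. Its rank is at most $a$, and $S_M\preceq S_0+Y^T\Pi Y$. Lemma 2 and $\phi(Z)\le\|Z\|_F$ give, on $\Omega$,

$$
\Big(\log\frac{|S_M|}{|S_0|}\Big)^{1/2}\le\Big(\log\Big|I+\frac{\chi\Delta(M)}{\nu}\Big|\Big)^{1/2}+\sqrt{\frac\chi\nu}\,\|\Pi E\|_F .
$$

Here $\|\Pi E\|_F^2=O_P(am)=o_P(a\lambda)$. By (7), (8) and $D(M)\le a\lambda$,

$$
\log\frac{R(M)}{R(M_0)}\ge(a-b)\lambda-D(M)-o_P(a\lambda)\ge(\varepsilon-o_P(1))a\lambda ,
$$

which tends to infinity in probability. $\square$

*Proof of Corollary 1.* Let $q^0$ be the form $q$ computed from $M_0$, and put $\ell=x_{M_0}^T(X_{M_0}^TX_{M_0})^{-1}x_{M_0}$. Consider the sampling law of $q^0(B^Tx)/\ell$ and the fiducial law of $q^0(\tilde B^Tx)/\ell$ given $M_0$. Both equal the continuous law of $Z^TW^{-1}Z$, with $Z\sim N_m(0,I)$ and $W\sim W_m(\nu,I)$ independent.

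Fix a small $t>0$. When $r(M_0)>1-t$, we have $\hat M=M_0$, and the fiducial law is within $t$ in total variation of its conditional law given $M_0$. Then $q_\alpha/\ell$ lies between the $(1-\alpha-t)$- and $(1-\alpha+t)$-quantiles of $Z^TW^{-1}Z$. Apply Theorem 1 and let $t\to0$. $\square$

## Appendix C. Proofs for Section 4

We condition on $Y$ and work on $\Omega$. The matrix $O=(I-H_{M_0})YS_0^{-1/2}$ has orthonormal columns. If $u_j$ is a uniform unit vector orthogonal to $X_{M_0}$, then $t_j=O^Tu_j$ has density

$$
C_n(1-\|t\|^2)^{(\nu-m-2)/2},\qquad C_n=\frac{\Gamma(\nu/2)}{\pi^{m/2}\Gamma((\nu-m)/2)}=n^{m/2}e^{O(m)},
$$

on the unit ball of $\mathbb R^m$. For a ball $\mathcal A$ inside the unit ball, with center $t_*$, define

$$
\omega_j=(1-\|t_j\|^2)^{-(\nu-m-2)/2}\,1\{t_j\in\mathcal A\}.
$$

The weight cancels the density, so

$$
\mathbb E\omega_j=C_n\operatorname{vol}(\mathcal A),\qquad \mathbb E[\omega_j(t_j-t_*)]=0. \tag{13}
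$$

*Proof of Theorem 3.* Let $u_j$ be the normalized residual of $x_j$ on $X_{M_0}$. Then $|S_{M_0\cup\{j\}}|/|S_0|=1-\|t_j\|^2$, and (7) gives

$$
R(M_0\cup\{j\})/R(M_0)\ge c_1\,p^{-1}n^{-m/2}\omega_j
$$

for a constant $c_1>0$. Take $\mathcal A$ centered at zero, with a fixed radius so small that $\omega_j\le e^{cn/2}\le\sqrt p$. Then $\mathbb E\omega_j\asymp n^{m/2}$. By Chebyshev's inequality, $\sum_{j\notin M_0}\omega_j$ exceeds half its mean with probability tending to one. On that event the sum of the ratios is bounded away from zero. $\square$

*Proof of Theorem 4.* Write $g=g_{-\varepsilon}(1,b)=(1-\varepsilon)\lambda-c_b$. The assumptions give $L\le\lambda=O(L)$, $m=o(L)$ and $L=o(n)$. Hence $n/\rho=(m+L)/m$ and $\rho\to\infty$. Since $g\ge0$, we also have $bm=o(L)$.

*Step 1: the residual determinant.* For $J\subseteq\{2,\dots,p\}$, let $U$ have columns $u_j$, $j\in J$. Put $K=U^TU$ and $T=U^TO$. Represent the $u_j$ as normalized Gaussian vectors, and apply the singular value bound of Section A.2 with $t=2\sqrt{bL}$ to every set of $b$ of them. With probability tending to one,

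$$
\max_{1\le|J|\le b}\|K-I\|=O(\sqrt{bL/n}). \tag{14}
$$

The vector $\eta x_1-UK^{-1}\mathbf 1$ lies in the span of $x_1$ and $U$, and is orthogonal to every $x_j$ with $j\in J$. So $\Delta(J)$ has rank at most one, with

$$
\operatorname{tr}\Delta(J)=\frac{\beta^2\eta^2}{\eta^2+\mathbf 1^TK^{-1}\mathbf 1}. \tag{15}
$$

As $d=O(bL)=o(n)$, the claim about $D(M)$ follows.

Put $w=S_0^{-1/2}Y^Tx_1$, so that $YS_0^{-1/2}=x_1w^T+O$. The same orthogonal vector gives

$$
\frac{|S_J|}{|S_0|}=|Q|\,(1+z^TQ^{-1}z),\qquad Q=I-T^TK^{-1}T,\qquad z=\frac{\eta w-T^TK^{-1}\mathbf 1}{(\eta^2+\mathbf 1^TK^{-1}\mathbf 1)^{1/2}} . \tag{16}
$$

Because $\|E^Tx_1\|^2=O_P(m)$, we may assume $\sqrt n\|w\|\le(1+o(1))\beta+o(\sqrt L)$.

*Step 2: many sets imitate the signal.* Let $\xi=\varepsilon/16$ and $r_0=\sqrt{2L/n}$. Take $\mathcal A$ with radius $\xi r_0$ and center

$$
t_*=\min\{\eta\|w\|/b,\ (1-2\xi)r_0\}\,w/\|w\| .
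$$

Points of $\mathcal A$ have norm at most $(1-\xi)r_0$, so $\omega_j\le p^{1-\xi}$ for large $n$. By (13), $\mathbb E\omega_j=(n/\rho)^{m/2}e^{O(m)}$, which exceeds one for large $n$. Put $\Lambda=\sum_j\omega_j$. Chebyshev's inequality and (13) show that $\Lambda\ge\mathbb E\Lambda/2$ with probability tending to one, and that

$$
\Big\|\Lambda^{-1}\sum_j\omega_j(t_j-t_*)\Big\|^2=O_P(r_0^2p^{-\xi}).
$$

Draw $b$ indices independently with probabilities $\omega_j/\Lambda$, and recall that $b=o(L)$. The chance of a repeated index is $O(b^2p^{-\xi})=o(1)$. The sum of the $b$ vectors $t_j-t_*$ has mean squared norm at most $(1+o_P(1))b\xi^2r_0^2$.

Call a set $J$ of size $b$ *good* if $t_j\in\mathcal A$ for all $j\in J$ and $\|\sum_{j\in J}(t_j-t_*)\|\le2\xi r_0\sqrt b$. By Markov's inequality, the draw is a good set with probability at least $3/4-o_P(1)$. So, with probability tending to one,

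$$
\sum_{J\text{ good}}\prod_{j\in J}\omega_j\ge\frac{\Lambda^b}{2\,b!}\ge\exp\{b\lambda-c_b-o(L)\}. \tag{17}
$$

*Step 3: the weight of a good set.* For good $J$ we have $n\|T\|_F^2\le2bL$ and $\|Q-I\|=o(1)$. Use $-\log|Q|\ge\operatorname{tr}(T^TK^{-1}T)$, (14) and $b^3L=o(n)$ to obtain

$$
-\frac{N_J}2\log|Q|\ge\frac n2\sum_{j\in J}\|t_j\|^2-o(L)\ge\sum_{j\in J}\log\omega_j-o(L). \tag{18}
$$

Also $\|T^T(K^{-1}-I)\mathbf 1\|=o(r_0\sqrt b)$, and the denominator of $z$ is $(1+o(1))\sqrt b$. The choice of $t_*$ therefore gives

$$
\sqrt{n/2}\,\|z\|\le(1+o(1))\Big\{(1+o(1))\sqrt d-(1-2\xi)\sqrt{bL}\Big\}^++(2\xi+o(1))\sqrt L .
$$

By (4) and $2\xi<\varepsilon$, this is at most $\sqrt g+(2\xi+o(1))\sqrt\lambda$. Since $g\le\lambda$,

$$
\frac{N_J}2\log(1+z^TQ^{-1}z)\le g+(8\xi+o(1))\lambda. \tag{19}
$$

Combining (7) with (16)–(19),

$$
\log\sum_{J\text{ good}}\frac{R(J)}{R(M_0)}\ge\lambda-c_b-g-(8\xi+o(1))\lambda=(\varepsilon/2-o(1))\lambda\to\infty.\qquad\square
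$$

*Proof of Corollary 2.* First let $\gamma=1$, and put $b_*=L/(s+\log L)$. Then $b_*\to\infty$, $b_*^3L=o(n)$, $\lambda\sim L$ and $\beta_*^2=2b_*^2L=o(n^{3/4})$. By Stirling's formula, $c_b\sim Lb/b_*$ whenever $b\asymp b_*$.

Suppose $\limsup\beta/\beta_*<1$. For small $\varepsilon$, the choice $b=\lfloor(1-2\varepsilon)b_*\rfloor$ satisfies (4), and Theorem 4 applies.

Suppose $\liminf\beta/\beta_*>1$. For large $n$, $g_\varepsilon(1,b)>0$ implies $b\le(1+2\varepsilon)b_*$. By (14) and (15), with probability tending to one all such models satisfy

$$
2(1+b)D(M)\ge(1-o(1))\min\{\beta^2,n^{3/4}\}. \tag{20}
$$

The square of the right side of (3), multiplied by $2(1+b)$, is at most $(1+o(1))(1+\varepsilon)^2(1+2\varepsilon)^2\beta_*^2$. So (A3) holds for small $\varepsilon$, and Theorem 1 applies conditionally on $X$.

Now let $\gamma=2$. Then $\lambda\sim2L$ and $s\sim L$, so for small $\varepsilon$ only $b\le2$ enters (A3). For $b=0,1,2$ we have $2(1+b)(\sqrt{2-b}+\sqrt b)^2\le16$. Hence (20) and $\beta^2\ge17L$ give (A3) for small $\varepsilon$. $\square$
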